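# Geometrically designed regression splines: Minimax knots and sharp variation diminishing bounds

Claude

*Autonomous unpublished manuscript*

## Summary

In stage B of the GeDS method, the vertices of a linear spline fit supply the coefficients of a spline of order $n\ge3$. Its knots should make this spline close to Schoenberg's variation diminishing approximation. Kaishev et al. (2006) take moving averages of the vertex abscissae, or sites, as knots. They bound the discrepancy for a continuous function $g$ by $\lceil (n-2)^2/(2(n-1))\rceil\,\omega(g;h)$, where $h$ is the largest gap between sites. This constant is about $n/2$.

We show that moving medians reduce the constant to $\lceil (n-1)/4\rceil$. As $n\to\infty$ they reduce it further to $\beta_n+1+o(1)$, where $\beta_n=(n-1)/4-\sqrt{(n-1)/(8\pi)}+o(1)$ is explicit. No placement of the same number of internal knots achieves a constant below $\beta_n$ for all sites. For Lipschitz functions the upper and lower constants differ by $o(1)$. For every $n\ge3$, the medians exactly minimize the worst-case distance between the sites and the Greville abscissae. For the original averaging knots, the best constant is shown to be asymptotic to $\frac23(\sqrt2-1)n\approx0.276\,n$.

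*Keywords:* spline regression, B-splines, Greville abscissae, variation diminishing approximation, minimax knots, order statistics

## 1. Introduction.

Suppose that a function $f$ on $[a,b]$ is to be estimated from noisy observations by a regression spline whose knots are not given in advance. The Geometrically Designed spline (GeDS) method of Kaishev et al. (2006, 2016), extended to generalized models by Dimitrova et al. (2023), does this in two stages. Stage A produces a polygon $g$ with vertices at sites $a=\xi_0<\dots<\xi_q=b$. Stage B looks for knots of a spline of order $n\ge3$ for which $g$ is nearly a control polygon.

Let $N_0,\dots,N_q$ be the B-splines on these knots and $\xi_0^*,\dots,\xi_q^*$ their Greville abscissae. The success of stage B is measured by the distance between

$$V[g]=\sum_{j=0}^q g(\xi_j^*)N_j\qquad\text{and}\qquad V^a[g]=\sum_{j=0}^q g(\xi_j)N_j, \tag{1}$$

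the first of which is Schoenberg's variation diminishing spline approximation. When the knots are moving averages of the sites, Theorem 2 of Kaishev et al. (2006) states that, for all $g\in C[a,b]$,

$$\|V[g]-V^a[g]\|\le\Big\lceil\frac{(n-2)^2}{2(n-1)}\Big\rceil\,\omega(g;h). \tag{2}$$

Here $\|\cdot\|$ is the uniform norm, $\omega$ is the modulus of continuity and $h=\max_j(\xi_j-\xi_{j-1})$. We know of no later improvement of (2), and of no lower bound against which a knot placement could be judged.

Two other lines of work are related. Sharp bounds for the distance between a spline and its own control polygon are due to Nairn et al. (1999) and Reif (2000); see also Lutterkort (2026). There the knots are given and the vertices already lie at the Greville abscissae. The choice of knots for given sites is classical in interpolation. Both knot averaging and the not-a-knot choice are described by De Boor (2001), and a midpoint version for even degree is studied by Greene (2026). The median knots used below are these not-a-knot and midpoint knots. Our contribution is to prove their minimax properties for the comparison (1).

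Section 2 fixes the notation. Section 3 improves (2) by means of the median knots and gives matching lower bounds for arbitrary knots. Section 3.1 sharpens (2) under its original assumptions, and Section 3.2 gives local bounds away from the end points. Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2. Sites, knots and Greville abscissae.

Throughout, $n\ge3$ is the order, $m=n-1$ the degree and $k\ge0$ the number of internal knots. We put $q=k+m$, $r=\lfloor m/2\rfloor$ and $y_+=\max(y,0)$. The sites are numbered from zero, and $d_l=\xi_l-\xi_{l-1}$, $1\le l\le q$, are their gaps. A *knot set* is a sequence

$$\tau_i=a\ \ (i\le0),\qquad a<\tau_1<\dots<\tau_k<b,\qquad \tau_i=b\ \ (i>k).$$

The B-spline $N_j$ has knots $\tau_{j-m},\dots,\tau_{j+1}$, and

$$\xi_j^*=(\tau_{j-m+1}+\dots+\tau_j)/m,\qquad \delta_j:=\xi_j-\xi_j^*,\qquad 0\le j\le q.$$

The $N_j$ are non-negative and sum to one, and $V[t]=t$ for the identity function $t$. As in Kaishev et al. (2006), we start from

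$$|V[g](x)-V^a[g](x)|\le\sum_j\omega(g;|\delta_j|)N_j(x),\qquad \omega(g;y)\le\lceil y/h\rceil\,\omega(g;h). \tag{3}$$

We compare two methods of the form

$$\tau_i=\operatorname{av}_c\,\xi_{i+c},\qquad i=1,\dots,k, \tag{4}$$

where $\operatorname{av}_c$ is the arithmetic mean over a set of shifts $c$.

**The averaging knots** use $c\in\{0,\dots,m-1\}$. These are the knots in (2).

**The median knots** use $c\in\{\lfloor (m-1)/2\rfloor,\lfloor m/2\rfloor\}$, so that $\tau_i$ is the median of $\xi_i,\dots,\xi_{i+m-1}$.

The two methods coincide for $n=3$. Both satisfy the constraints imposed in stage B,

$$\xi_i<\tau_i<\xi_{i+m-1},\qquad i=1,\dots,k. \tag{5}$$

## 3. The minimax choice of the knots in stage B.

Define

$$\mu_n=\frac{\lfloor m^2/4\rfloor}{m},\qquad \beta_n=\frac m4-\frac{m}{2^{m+1}}\binom{m-1}{r}.$$

By Stirling's formula, $\beta_n=m/4-\sqrt{m/(8\pi)}+O(m^{-1/2})$.

**Theorem 1.** *Let $n\ge3$ and $k\ge0$, let the sites be arbitrary, and take the median knots.*

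*(i) We have $\max_j|\delta_j|\le\mu_nh$. For every $g\in C[a,b]$,*

$$\|V[g]-V^a[g]\|\le\omega(g;\mu_nh)\le\Big\lceil\frac{n-1}{4}\Big\rceil\,\omega(g;h).$$

*(ii) There is an absolute constant $C_0$ such that*

$$\Big\|\sum_j|\delta_j|N_j\Big\|\le(\beta_n+C_0n^{-1/5})\,h. \tag{6}$$

*Consequently, for every $g\in C[a,b]$,*

$$\|V[g]-V^a[g]\|\le(\beta_n+1+C_0n^{-1/5})\,\omega(g;h).$$

*If $g$ has Lipschitz constant $L$, then also $\|V[g]-V^a[g]\|\le(\beta_n+C_0n^{-1/5})Lh$.*

The next result holds for all knots, including those found by non-linear optimization with knowledge of $g$.

**Theorem 2.** *For all $n\ge3$, $k\ge0$ and $\epsilon>0$ there are sites such that every knot set with $k$ internal knots satisfies*

$$\max_j|\delta_j|\ge(\mu_n-\epsilon)h,\qquad \|V[t]-V^a[t]\|\ge(\beta_n-\epsilon)h.$$

Let $C_n$ be the infimum of the numbers $C$ such that, for every $k$, all sites and every $g\in C[a,b]$, some knot set gives $\|V[g]-V^a[g]\|\le C\omega(g;h)$. Define $L_n$ in the same way for functions with Lipschitz constant one, with $Ch$ on the right-hand side.

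**Corollary 2.1.** *For all $n\ge3$ and $k\ge0$,*

$$\sup_{\text{sites}}\ \inf_{\text{knots}}\ \max_j|\delta_j|/h=\mu_n.$$

*Moreover, as $n\to\infty$,*

$$\beta_n\le C_n\le\beta_n+1+O(n^{-1/5}),\qquad L_n=\frac{n-1}{4}-\sqrt{\frac{n-1}{8\pi}}+O(n^{-1/5}).$$

*The median knots achieve all three upper bounds.*

### 3.1. The best constant for the averaging knots.

The bound (2) can also be improved without changing the knots. Put

$$\kappa_n=\max_{1\le j\le m}\Big\{\frac{j(m-j)}{m}+\frac{j^3-j}{6m^2}\Big\},\qquad \kappa=\tfrac23(\sqrt2-1)=0.2761\ldots$$

**Theorem 3.** *For $n\ge3$, the averaging knots satisfy $\max_j|\delta_j|\le\kappa_nh$. If $k\ge m$, no smaller constant is valid for all sites. For every $g\in C[a,b]$,*

$$\|V[g]-V^a[g]\|\le\omega(g;\kappa_nh)\le\lceil\kappa(n-1)\rceil\,\omega(g;h). \tag{7}$$

*The least number $\bar C_n$ which can replace the constant in (2), for all $k$, sites and $g$, satisfies*

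$$\kappa_n-2\sqrt m\le\bar C_n\le\lceil\kappa_n\rceil,\qquad \lim_{n\to\infty}\bar C_n/n=\kappa.$$

The last constant in (7) never exceeds that in (2), and it is smaller for all $n\ge7$. Since $\kappa>1/4$, the averaging knots are not asymptotically minimax.

**Table 1.** Values of the constants.

| $n$ | 3 | 4 | 5 | 6 | 7 | 9 | 21 |
|---|---|---|---|---|---|---|---|
| Constant in (2) | 1 | 1 | 2 | 2 | 3 | 4 | 10 |
| $\lceil (n-1)/4\rceil$ | 1 | 1 | 1 | 2 | 2 | 2 | 5 |
| $\kappa_n$ | 0.5 | 0.778 | 1.063 | 1.36 | 1.611 | 2.188 | 5.515 |
| $\mu_n$ | 0.5 | 0.667 | 1 | 1.2 | 1.5 | 2 | 5 |
| $\beta_n$ | 0.25 | 0.375 | 0.625 | 0.781 | 1.031 | 1.453 | 4.119 |

**Remark 1.** The original proof of (2) uses $|\delta_j|\le(n-2)^2h/(2(n-1))$ for all $j$. This fails near the end points when $n=3$ or $4$, because $\kappa_3=1/2$ and $\kappa_4=7/9$. The rounded statement (2) remains true, by (7).

### 3.2. Bounds away from the end points.

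At the inner indices the constant $\mu_n$ is halved, and only the local variation of the gaps matters. For $m\le j\le k$, let $\Delta_j$ be the difference between the largest and the smallest of $d_{j-r+1},\dots,d_{j+r}$.

**Theorem 4.** *Let $n\ge3$ and $k\ge2m$. The median knots satisfy $|\delta_j|\le\frac12\mu_n\Delta_j$ for $m\le j\le k$. Hence, for $g\in C[a,b]$, $m\le i\le k-m$ and $x\in[\tau_i,\tau_{i+1}]$,*

$$|V[g](x)-V^a[g](x)|\le\omega\Big(g;\tfrac12\mu_n\max_{i\le j\le i+m}\Delta_j\Big). \tag{8}$$

*Conversely, let $0<h'<h$ and $T=\lfloor(k-r)/m\rfloor$. There are sites with all gaps in $\{h',h\}$ such that every knot set satisfies*

$$\max_{m\le j\le k}|\delta_j|\ge\tfrac12\mu_n(h-h')-mh/T.$$

Thus no knot placement improves the factor $\mu_n/2$ for the inner $\delta_j$ uniformly in $k$. If $\xi_j=\varphi(j/q)$ for a fixed strictly increasing $\varphi\in C^2[0,1]$, then $\Delta_j\le m\|\varphi''\|/q^2$. For fixed $n$ and Lipschitz $g$, the bound (8) is then $O(q^{-2})$, whereas (2) gives $O(q^{-1})$.

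**Corollary 4.1.** *Let $g$ be the polygon with vertices $(\xi_j,\alpha_j)$, let $A=\max_j|\alpha_j-\alpha_{j-1}|$, and take the median knots. For every $k\ge0$,*

$$\|V[g]-V^a[g]\|\le\frac{(n-2)^2}{n-1}A.$$

*If $k\ge2m$, then on $[\tau_m,\tau_{k-m+1}]$ the error is at most $(r-1+\theta)A$, where $\theta=1/m$ for odd $m$ and $\theta=1/(2m)$ for even $m$. This is $A/4$ for quadratic splines and $A/3$ for cubic splines.*

**Remark 2.** Corollary 2.2 of Kaishev et al. (2006) asserts the quadratic bound $A/4$ on all of $[a,b]$. The correct global constant is $1/2$. To see this, take sites $0,1,1+\epsilon,2+\epsilon$ with ordinates $0,1,1,0$, where $0<\epsilon<1$. Then $\tau_1=1+\epsilon/2$ and $g(\xi_1^*)=g(\xi_2^*)=1/2+\epsilon/4$. The error at $\tau_1$ is therefore $1/2-\epsilon/4$.

## 4. Discussion and conclusions.

Replacing means by medians in stage B costs nothing computationally. In the worst case over the sites, it solves the problem of matching the Greville abscissae exactly. It attains the optimal Lipschitz constant up to a term which vanishes as the order grows. For general continuous functions a gap of $1+o(1)$ remains, which comes from the rounding in (3).

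These are worst-case approximation results. They do not assert that the median knots are best for each individual polygon, or that they lower the statistical risk of the final least squares fit.

## Appendix

Let $\chi(y)=\min(y_+,1)$. Both sets of shifts in (4) are invariant under $c\mapsto m-1-c$. Both methods therefore commute with the reflection $x\mapsto a+b-x$, which replaces $\delta_j$ by $-\delta_{q-j}$ and $N_j(x)$ by $N_{q-j}(a+b-x)$.

The first lemma refines the expansion of $\delta_j$ used by Kaishev et al. (2006), and takes the end knots into account.

**Lemma 1.** *For either method in (4), put*

$$F(j)=\frac1m\Big[j(m-j)+\operatorname{av}_c\binom{(j-c)_+}{2}\Big],\qquad 0\le j\le m.$$

*There are weights $v_{jl}\in[0,1]$, independent of the sites, such that*

$$\delta_j=\sum_{l\le j}(1-v_{jl})d_l-\sum_{l>j}v_{jl}d_l,\qquad \sum_{l\le j}(1-v_{jl})\le F(\min(j,m)), \tag{9}$$

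*with equality in the second relation if $j\le k+1$. In particular, $\max_j|\delta_j|\le h\max F$.*

**Proof.** Let $\pi_c(l)=\min\{1+(l-c-1)_+,\,k+1\}$. Considering the cases $i\le0$, $1\le i\le k$ and $i>k$ separately gives

$$\tau_i=a+\operatorname{av}_c\sum_{l:\,\pi_c(l)\le i}d_l\qquad\text{for all integers } i.$$

Averaging over $j-m<i\le j$ gives the identity in (9), with $v_{jl}=\operatorname{av}_c\,\chi((j+1-\pi_c(l))/m)$. For $l\le j$ we have $\pi_c(l)\le j$, and so

$$1-v_{jl}\le\frac1m\operatorname{av}_c\big(m-j+(l-c-1)_+\big)_+, \tag{10}$$

with equality if $j\le k+1$.

If $j\le m$, the right-hand sides of (10) sum to $F(j)$. If $j\ge m$, they equal $m^{-1}\operatorname{av}_c(m-j+l-c-1)_+$ and sum to $m^{-1}\operatorname{av}_c\binom{m-c}{2}=F(m)$. Hence $\delta_j\le h\max F$, and reflection gives the same bound for $-\delta_j$. □

Let $U_1\le\dots\le U_m$ be the order statistics of $m$ independent uniform variables on $[0,1]$. Put $U_\nu=0$ for $\nu\le0$ and $U_\nu=1$ for $\nu>m$. For an arbitrary knot set and $1\le l\le q$, write

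$$e_i=\tau_i-\tau_{i-1},\qquad Y_l=a+\sum_{i\ge1}e_iU_{l-i+1},\qquad S_l=\sum_{j\ge l}N_j.$$

Summation by parts gives

$$V^a[t](x)-x=\sum_j\delta_jN_j(x)=a+\sum_ld_lS_l(x)-x. \tag{11}$$

**Lemma 2.** *For every knot set, $S_l(x)=P(Y_l\le x)$. Furthermore,*

$$|S_l(\xi_j^*)-\mathbf 1_{\{l\le j\}}|\le2e^{-2(l-j)^2/m}, \tag{12}$$

$$\|V[t]-V^a[t]\|\ge\max_j|\delta_j|-2\sqrt m\,h. \tag{13}$$

**Proof.** By the differentiation formula for B-splines (De Boor 2001), $S_l'$ is the B-spline of order $m$ with knots $\tau_{l-m},\dots,\tau_l$ and unit integral. By Curry and Schoenberg (1966), this is the density of $\sum_{\nu=0}^m(U_{\nu+1}-U_\nu)\tau_{l-\nu}=Y_l$. Since $S_l(a)=0$, the first assertion follows.

The Dvoretzky–Kiefer–Wolfowitz inequality, with the constant of Massart (1990), states that the empirical distribution function of $m$ independent observations deviates somewhere from the true one by more than $y$ with probability at most $2e^{-2my^2}$. Hence $D=\max_{1\le\nu\le m}|mU_\nu-\nu|$ satisfies $P(D>\lambda)\le2e^{-2\lambda^2/m}$.

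Take $\lambda=|l-j|$. On the event $D\le\lambda$ we have $U_{\nu-\lambda}\le\chi(\nu/m)\le U_{\nu+\lambda}$ for every integer $\nu$. Since

$$\xi_j^*=a+\sum_{i\ge1}e_i\,\chi((j-i+1)/m),$$

on this event $Y_l\le\xi_j^*$ if $l\le j$, and $Y_l\ge\xi_j^*$ if $l>j$. As $Y_l$ has a density, (12) follows.

Finally, by (11),

$$V^a[t](\xi_j^*)-\xi_j^*=\delta_j+\sum_{l>j}d_lS_l(\xi_j^*)-\sum_{l\le j}d_l\big(1-S_l(\xi_j^*)\big).$$

By (12) and comparison with an integral, each sum lies between $0$ and $(1+\sqrt{\pi m/2})h\le2\sqrt m\,h$. This proves (13). □

We also need a binomial identity. Let $X$ be binomial with parameters $m$ and $u\in(0,1)$. Put $\rho=\lfloor mu\rfloor$ and $B_l=P(X\ge l)=P(U_l\le u)$. De Moivre's formula (see Diaconis and Zabell 1991) reads $E(X-mu)_+=(m-\rho)u\,P(X=\rho)$. Since $\sum_{l=1}^{\rho}B_l=mu-E(X-\rho)_+$, it gives

$$\sum_{l=1}^{\rho}(B_l-u)=mu(1-u)-(m-\rho)u\,P(X=\rho)+(mu-\rho)(u-B_{\rho+1}). \tag{14}$$

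**Proof of Theorem 1 (i).** Let $s=j-m/2$. Treating odd and even $m$ separately, we find for the median shifts

$$\operatorname{av}_c\binom{(j-c)_+}{2}=\tfrac12\lfloor s_+^2\rfloor,\qquad j(m-j)=\frac{m^2}{4}-s^2=\Big\lfloor\frac{m^2}{4}\Big\rfloor-\lfloor s^2\rfloor. \tag{15}$$

Therefore

$$F(j)\le\mu_n,\qquad F(j)\le\frac m4-\frac{s^2}{2m},\qquad F(m)=\frac{\mu_n}{2}. \tag{16}$$

Lemma 1, (3) and $\mu_n\le m/4$ complete the proof. □

**Proof of Theorem 1 (ii).** By (3) it suffices to prove (6). By part (i) we may assume that $m$ is large. We normalize so that $a=0$ and $h=1$. All $O$ and $o$ terms below refer to $m\to\infty$ and are uniform in $k$, the sites and $x$.

Fix $x$, and put $\Lambda=\sum_i|\delta_i|N_i(x)$ and $R=\lceil\sqrt{m\log m}\,\rceil$. Choose $j$ with $\xi_j^*\le x\le\xi_{j+1}^*$. After a reflection, if necessary, $\delta_j+\delta_{j+1}\ge0$. Write $s=j-m/2$ and $J=j+R$.

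*Step 1. Localization.* By (5), $\xi_{(i-m)_+}\le\tau_{i-m}\le\tau_i\le\xi_{\min(i+m,q)}$ for $1\le i\le q$. Hence

$$0\le\xi_i^*-\xi_{i-1}^*=(\tau_i-\tau_{i-m})/m\le2.$$

It follows that $|\delta_i-\delta_{i-1}|\le2$ and $\delta_j\ge-1$.

Each $S_l$ is non-decreasing, so (12) gives $S_l(x)\le2m^{-2}$ for $l>J$ and $1-S_l(x)\le2m^{-2}$ for $l\le j-R$. By part (i), the indices with $|i-j|>R$ therefore contribute at most $1/m$ to $\Lambda$.

If $\delta_j<m/4-3R$, then $\Lambda\le m/4-R+1/m\le\beta_n$, and we are done. Assume from now on that

$$\delta_j\ge m/4-3R. \tag{17}$$

Then (9) and (16) force $j<m$ and $s^2\le6mR$, so that $J=m/2+o(m)<m$. Also $\delta_i>0$ for $|i-j|\le R$, whence $\Lambda\le\sum_i\delta_iN_i(x)+2/m$. At most $m$ of the numbers $S_l(x)$ lie strictly between $0$ and $1$. Thus (11) yields

$$\Lambda\le\sum_{l\le J}d_lS_l(x)-x+4/m. \tag{18}$$

*Step 2. Comparison with a binomial distribution.* Put $z=\xi_J$ and $K=\lceil s_+\rceil+R+1=o(m)$. The median shifts are at least $m/2-1$, so $\tau_K\ge z$ and $z-\tau_1\le K$. Let $e_i'=\min(\tau_i,z)-\min(\tau_{i-1},z)$. Then $0\le e_i'\le e_i$, $\sum_{i=1}^Ke_i'=z$ and $\sum_{i=2}^Ke_i'\le K$. For $1\le l\le J$,

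$$Y_l\ge zU_l-\sum_{i=2}^Ke_i'\,(U_l-U_{l-i+1}). \tag{19}$$

Let $\lambda=4\sqrt{K\log m}$, which is at most $K$. The variable $U_l-U_{l-\nu}$ has the distribution of $U_{\min(l,\nu)}$. The event $U_\nu>(\nu+\lambda)/m$ means that a binomial count with mean $\nu+\lambda$ is below $\nu$. Chernoff's inequality therefore gives, for $1\le\nu\le K$,

$$P\Big(U_l-U_{l-\nu}>\frac{\nu+\lambda}{m}\Big)\le\exp\Big(-\frac{\lambda^2}{2(\nu+\lambda)}\Big)\le m^{-4}.$$

Define

$$Q=\frac1m\sum_{i=2}^K(i-1)e_i'=\frac1m\sum_{i\ge1}(z-\tau_i)_+,\qquad \eta=\frac{K\lambda}{m},\qquad u=\frac{x+Q+\eta}{z}.$$

For each $l\le J$, (19) shows that $Y_l\ge zU_l-Q-\eta$ outside an event of probability at most $m^{-3}$. By Lemma 2,

$$S_l(x)\le P(U_l\le u)+m^{-3}. \tag{20}$$

We next locate $u$. Since $x\ge\xi_j^*=m^{-1}\sum_{i=1}^j\tau_i\ge jz/m-Q$, we have $u\ge j/m$. On the other hand, $z-x\ge\delta_j-2$, $z\le J$ and $Q+\eta\le2K^2/m=o(m)$. Together with (17), these give $1-u\ge1/2-o(1)$. Thus

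$$\zeta:=u-\tfrac12=o(1),\qquad s\le m\zeta,\qquad \rho:=\lfloor mu\rfloor\ge j.$$

We use the notation $X$ and $B_l$ of (14) for this value of $u$.

For $i\ge1$, (4) implies $(z-\tau_i)_+\le\operatorname{av}_c\sum_{i+c<l\le J}d_l$, the left-hand side being zero when $i>k$. Summing over $i$ gives

$$Q\le\sum_{l\le J}d_lw_l,\qquad w_l:=\frac1m\operatorname{av}_c(l-c-1)_+\le\frac{(l-m/2)_+}{m}.$$

Insert this bound, (20) and $x=u\sum_{l\le J}d_l-Q-\eta$ into (18). Since $0\le d_l\le1$ and $J\le\rho+R$, we obtain

$$\Lambda\le\sum_{l=1}^{\rho+R}(\psi_l)_++\eta+5/m,\qquad \psi_l:=B_l-u+w_l. \tag{21}$$

*Step 3. Evaluation of the sum.* Put $\gamma=|\zeta|+R/m$, so that $m^{-1/2}\le\gamma=o(1)$. By the Berry–Esseen theorem, $B_\rho$ and $B_{\rho+1}$ equal $1/2+O(m^{-1/2})$. For $l\le\rho+R$ we have $0\le w_l\le\gamma$, and hence

$$\psi_l=B_l-B_\rho+O(\gamma).$$

The difference $B_l-B_\rho$ has the sign of $\rho-l$. By Stirling's formula, its modulus is at least $c_0\min(|l-\rho|/\sqrt m,1)$ for an absolute constant $c_0>0$. Consequently, $\psi_l<0$ with $l\le\rho$, or $\psi_l>0$ with $\rho<l\le\rho+R$, occurs for only $O(\gamma\sqrt m)$ indices, and each such term is $O(\gamma)$. Therefore

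$$\sum_{l=1}^{\rho+R}(\psi_l)_+=\sum_{l=1}^{\rho}\psi_l+O(\gamma^2\sqrt m).$$

Stirling's formula also gives

$$(m-\rho)u\,P(X=\rho)=\sqrt{\frac{mu(1-u)}{2\pi}}+O(m^{-1/2})=\sqrt{\frac{m}{8\pi}}+O(\gamma^2\sqrt m).$$

The last term of (14) is $O(\gamma)$, and $\gamma\le\gamma^2\sqrt m$. Hence

$$\sum_{l=1}^\rho(B_l-u)=\beta_n-m\zeta^2+O(\gamma^2\sqrt m).$$

By (15), $\sum_{l\le\rho}w_l\le(\rho-m/2)_+^2/(2m)\le m\zeta^2/2$. Finally, $K\le m\gamma+2$, so $\eta=O(\gamma^{3/2}\sqrt{m\log m})$. Substitution into (21) gives

$$\Lambda\le\beta_n-\tfrac12m\zeta^2+O\big(\gamma^{3/2}\sqrt{m\log m}\big).$$

If $|\zeta|\le R/m$, the remainder is $O(m^{-1/4}\log^{5/4}m)=O(m^{-1/5})$. If $|\zeta|>R/m$, it is $O(m\zeta^2\sqrt{(\log m)/R})$, which is absorbed by $-m\zeta^2/2$ for large $m$. This proves (6). □

**Proof of Theorem 2.** We may assume $\epsilon<1$. Take $a=0$ and $d_1=\dots=d_r=1$, and let the remaining gaps have sum $\epsilon$. Then $h=1$ and $b=r+\epsilon$. For any knot set $\xi_r^*\le rb/m$, so

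$$\delta_r\ge r-r(r+\epsilon)/m\ge\mu_n-\epsilon.$$

Also $Y_l\le bU_l$, so Lemma 2 gives $S_l(b/2)\ge B_l$ with $u=1/2$. By (11),

$$V^a[t](b/2)-b/2\ge\sum_{l=1}^r(B_l-\tfrac12)-\epsilon/2=\beta_n-\epsilon/2.$$

The last equality is (14). Its final term vanishes, because $mu=\rho$ for even $m$ and $B_{\rho+1}=1/2$ for odd $m$. □

**Proof of Corollary 2.1.** Combine Theorems 1 and 2, noting that $t$ has Lipschitz constant one and $\omega(t;h)=h$. □

**Proof of Theorem 3.** For the averaging shifts and $j\le m$, we have $\operatorname{av}_c\binom{(j-c)_+}{2}=m^{-1}\binom{j+1}{3}$. Thus $\max F=\kappa_n$, and Lemma 1 gives $\max_j|\delta_j|\le\kappa_nh$.

Let $k\ge m$ and let $j$ maximize $F$. Take $d_l=h$ for $l\le j$ and let the other gaps tend to zero. The equality case of (9) gives $\delta_j\to\kappa_nh$. This proves sharpness and, by (13), the lower bound for $\bar C_n$.

With $y=j/m$ we have

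$$F(j)=m\,(y-y^2+y^3/6)-j/(6m^2).$$

The cubic attains its maximum $\kappa$ on $[0,1]$ at $y=2-\sqrt2$. Hence $\kappa_n<\kappa m$ and $\kappa_n/m\to\kappa$. The remaining assertions follow from (3). □

**Proof of Theorem 4.** Let $m\le j\le k$. By (9), (10) and (16), the weights $1-v_{jl}$, $l\le j$, sum to $\mu_n/2$ and vanish for $l\le j-r$. By reflection, the weights $v_{jl}$, $l>j$, have the same sum and vanish for $l>j+r$. Thus $|\delta_j|\le\mu_n\Delta_j/2$. Only $N_i,\dots,N_{i+m}$ can be non-zero on $[\tau_i,\tau_{i+1}]$, so (3) gives (8).

For the converse, take $d_l=h$ if $l\equiv1,\dots,r\pmod m$, and $d_l=h'$ otherwise. The mean gap over a period is $\bar d=(rh+(m-r)h')/m$, and $b-a\le(T+3)m\bar d$. For any knot set, telescoping gives

$$\sum_{\nu=1}^T(\xi^*_{\nu m+r}-\xi^*_{\nu m})=\frac1m\sum_{i=1}^r(\tau_{Tm+i}-\tau_i)\le r(T+3)\bar d.$$

The corresponding sum for the sites equals $Trh$. Subtracting, we obtain

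$$2T\max_{m\le j\le k}|\delta_j|\ge Tr(h-\bar d)-3r\bar d\ge T\mu_n(h-h')-2mh.\qquad\square$$

**Proof of Corollary 4.1.** Put $\xi_l=b$ for $l>q$. By (5),

$$\xi_j^*\le\frac{\xi_j+\dots+\xi_{j+m-1}}{m}\le\Big(1-\frac1m\Big)\xi_{j+m-2}+\frac1m\xi_{j+m-1}.$$

By this inequality and its reflection, the interval between $\xi_j$ and $\xi_j^*$ covers at most $m-2$ whole gaps and a fraction $1/m$ of one more. Hence

$$|g(\xi_j^*)-g(\xi_j)|\le(m-2+1/m)A=\frac{(n-2)^2}{n-1}A.$$

For $m\le j\le k$, (4) expresses $\xi_j^*$ as a convex combination of $\xi_{j-r},\dots,\xi_{j+r}$ in which the two extreme weights equal $\theta$. The same argument then gives $|g(\xi_j^*)-g(\xi_j)|\le(r-1+\theta)A$. Multiplying by $N_j(x)$ and summing proves both bounds. □
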